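\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\re}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\head}[1]{\bigskip\begin{center}{\large\textbf{#1}}\end{center}\medskip}
\newenvironment{proof}{\noindent{\tt Proof.}\ }{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}

\title{Switching intervals of a stable linear system\\ with dwell time: a proof by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a linear switching system whose regimes form a compact set of Hurwitz matrices, each regime~$A$ having a positive dwell time~$m(A)$. By a theorem of Kamalov and Protasov, the system is asymptotically stable as soon as the trajectories with switching intervals of length at most $m(A)+T_{cut}(A)$ tend to zero. Here $T_{cut}(A)$ is the first cut tail point of~$A$. We give a short self-contained proof that uses no Lyapunov functions. At its switching points, every trajectory is the expectation of a random trajectory with short intervals, and the theorem follows by dominated convergence. We also give a short proof of the criterion that determines~$T_{cut}$ through extremal quasipolynomials.
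\end{abstract}

\head{1. Introduction}

Let $\cA$ be a compact set of real $d\times d$ matrices, called {\em regimes}. The associated {\em linear switching system} is the equation $\dot\bx(t)=A(t)\bx(t)$, $t\ge0$, in which the {\em switching law} $A(\cdot)$ takes values in~$\cA$. We deal with piecewise constant laws that have finitely many switches on each bounded segment. A {\em switching interval} runs from one switch to the next. The system is {\em stable} if every trajectory tends to zero; see~\cite{L} for background and applications.

Is it enough to test stability on laws with short switching intervals? Kamalov and Protasov~\cite{KP} showed that it is, under the following two hypotheses.
\smallskip

\noindent\textbf{Assumption 1.} Every regime is Hurwitz, i.e., its eigenvalues have negative real parts.
\smallskip

\noindent\textbf{Assumption 2.} Only those laws are allowed in which each switching interval of a regime~$A$ has length at least~$m(A)$. Here $m$ is a given function on~$\cA$ with $\inf m>0$.
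\smallskip

The set $\cA$ may be infinite and $m$ may be discontinuous. The condition $\inf m>0$ is our reading of the lower bound on the dwell time in~\cite[Section~3]{KP}. Proposition~\ref{p.zero} shows that $m>0$ is enough.

The proof in~\cite{KP} rests on a converse Lyapunov theorem from~\cite{PK}, which characterizes stability under two-sided restrictions on the intervals by the existence of a Lyapunov multinorm. The paper~\cite{PK} works with finite sets of regimes and also treats cut tail points. Its authors return to the subject in~\cite{PK2}, whose text was not available to us.

Our proof uses no result of these papers. We replace each switching interval by a random short one, with a random sign, so that the transition matrix is unchanged on average. Every outcome tends to zero by hypothesis, and the outcomes have a common bound. Hence their mean tends to zero. There is no need to construct a norm or to prove that the convergence is uniform.

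The notion of a cut tail point and the idea of exploiting convexity are due to~\cite{KP,PK}. The invariance of stability under taking convex hulls is classical for unrestricted switching~\cite{B,MBC}. Lemma~\ref{l.bound} is a variant of the well-known uniform boundedness principle for matrix products~\cite{BW}, and its proof is the standard one for invertible factors, as in~\cite[Theorem~1]{K}. What we add is the averaging argument.

\head{2. Cut tail points}

We write ${\rm co}_s M$ for the convex hull of $M\cup(-M)$ and use the Euclidean norm.

Let $A$ be a Hurwitz matrix. A vector $\bx_0$ is {\em generic} if $q(A)\bx_0=0$ implies $q(A)=0$ for every polynomial~$q$. Such vectors always exist. In the setting of~\cite{KP}, $\bx_0$ lies in no proper invariant subspace. It is then generic, because the kernel of $q(A)$ is invariant. For a generic $\bx_0$, put
$$
\bx(t)=e^{tA}\bx_0,\qquad G(0,T)={\rm co}_s\{\bx(s)\mid 0\le s\le T\}.
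$$
The set $G(0,T)$ is compact and depends continuously on~$T$. Interiors are taken in the linear span $L$ of the trajectory, which is $\re^d$ in the setting of~\cite{KP}.

\begin{defi}[\cite{KP}]
We call $T>0$ a {\em cut tail point} of $A$ if $\bx(t)\in{\rm int}\,G(0,T)$ for all $t>T$. The infimum of these points is denoted by $T_{cut}(A)$.
\end{defi}

Cut tail points exist. Indeed, $G(0,1)$ spans $L$ by analyticity, so it is a neighbourhood of zero in~$L$, while $\bx(t)\to0$. They do not depend on $\bx_0$, since $X\mapsto X\bx_0$ is an isomorphism from the space of polynomials in $A$ onto~$L$ that takes $e^{tA}$ to $\bx(t)$.

The proof of the stability theorem needs only the following property.

\begin{lemma}\label{l.hull}
If $A$ is Hurwitz, then $\,e^{tA}\in{\rm co}_s\{e^{sA}\mid 0\le s\le T_{cut}(A)\}\,$ for all $t\ge0$.
\end{lemma}

\begin{proof}
The point $\bx(t)$ lies in $G(0,T)$ for every cut tail point $T$, and hence in $G(0,T_{cut})$. So $(e^{tA}-X)\bx_0=0$ for some matrix $X$ of the stated hull. Since $e^{tA}-X$ is a polynomial in~$A$ and $\bx_0$ is generic, $e^{tA}=X$.
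\end{proof}

\head{3. The fundamental theorem}

\begin{defi}[\cite{KP}]\label{d.J}
Let $\cJ\subset\cA$. The system is {\em $\cJ$-stable} if its trajectories tend to zero for every allowed law that holds each regime $A\in\cJ$ for no longer than $m(A)+T_{cut}(A)$ at a time.
\end{defi}

We need one elementary fact about matrix products.

\begin{lemma}\label{l.bound}
Let $\cQ_1,\cQ_2,\ldots$ be finite sets of invertible matrices. If the sequence $\|Q_n\cdots Q_1\|$ is bounded for each choice of $Q_n\in\cQ_n$, then all these sequences have a common bound.
\end{lemma}

\begin{proof}
Suppose they do not, and fix $k$. There are only finitely many products $Q_j\cdots Q_1$ with $j\le k$, so the products $Q_n\cdots Q_{k+1}$, $n>k$, have no common bound either. Since
$$
\|Q_n\cdots Q_1\|\ \ge\ \|Q_n\cdots Q_{k+1}\|\,\big/\,\|(Q_k\cdots Q_1)^{-1}\|,
$$
any choice of $Q_1,\ldots,Q_k$ can be continued to a product of arbitrarily large norm. Continuing until the norm exceeds $1$, then $2$, and so on, we obtain an unbounded sequence, which is a contradiction.
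\end{proof}

\begin{theorem}[{\cite[Theorem 1]{KP}}]\label{th.main}
Under Assumptions 1 and 2, a system that is $\cJ$-stable for some $\cJ\subset\cA$ is stable.
\end{theorem}

\begin{proof}
Take a trajectory $\bx(\cdot)$. If it has finitely many switches, it tends to zero because its last regime is Hurwitz. Otherwise, let $t_0<t_1<\cdots$ be its switching points, let $A_n$ be the regime on $(t_{n-1},t_n)$, and put $h_n=t_n-t_{n-1}$.

Apply Lemma~\ref{l.hull} to $A_n$ with $t=h_n-m(A_n)$ and multiply by $e^{m(A_n)A_n}$. This expresses $e^{h_nA_n}$ as a convex combination of finitely many matrices
$$
\pm\,e^{\ell A_n},\qquad m(A_n)\le\ell\le m(A_n)+T_{cut}(A_n).
$$
Draw one of them, $Q_n=\varepsilon_ne^{\ell_nA_n}$ with $\varepsilon_n=\pm1$, using the coefficients of the combination as probabilities. Do this independently for each~$n$. Then $\E\,Q_n=e^{h_nA_n}$, and by independence
\begin{equation}\label{eq.mean}
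\bx(t_n)\ =\ \E\bigl[Q_n\cdots Q_1\bigr]\,\bx(t_0).
\end{equation}

For any outcome, holding the regimes $A_1,A_2,\ldots$ for the times $\ell_1,\ell_2,\ldots$ gives a law as in Definition~\ref{d.J}. It is defined on all of $\re_+$ because $\inf m>0$. Its transition matrix at time $\ell_1+\cdots+\ell_n$ is $\pm Q_n\cdots Q_1$. Thus $\cJ$-stability gives $Q_n\cdots Q_1\to0$ for every outcome. By Lemma~\ref{l.bound} these products have a common bound, so dominated convergence in~(\ref{eq.mean}) yields $\bx(t_n)\to0$.

Between $t_n$ and $t_{n+1}$ we have $\|\bx(t)\|\le C\|\bx(t_n)\|$, where $C=\sup_{A\in\cA,\,t\ge0}\|e^{tA}\|$. This constant is finite. Indeed, each regime has a $\tau>0$ such that $\|e^{\tau A}\|<1$ for all $A$ in some ball around it. On that ball $\sup_t\|e^{tA}\|\le e^{\tau\|A\|}$, and finitely many such balls cover~$\cA$. Hence $\bx(t)\to0$.
\end{proof}

\begin{remark}
{\em The proof changes the lengths of the intervals but never the order of the regimes. So, under Assumptions 1 and 2, the theorem holds separately for each prescribed infinite sequence of regimes. In particular, it holds when the allowed transitions are given by a graph.}
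\end{remark}

Theorem~\ref{th.main} is now proved. The next statement is needed only if an infinite set of regimes is allowed to have arbitrarily small dwell times.

\begin{prop}\label{p.zero}
Theorem~\ref{th.main} remains true if $\inf m>0$ is weakened to $m>0$, with laws still having finitely many switches on each bounded segment.
\end{prop}

\begin{proof}
Keep the notation above. The only new difficulty is that an outcome with $\sum\ell_n<\infty$ does not define a law on~$\re_+$. We must again show that $\bx(t_n)\to0$. Put $R=\max_{A\in\cA}\|A\|$ and $\delta_n=\E\min\{\ell_n,1\}$. We use the inequality $e^{-u}\le1-\frac12\min\{u,1\}$, $u\ge0$.

{\tt Case 1:} $\sum\delta_n=\infty$. Then $\E\exp(-\sum\ell_n)\le\prod(1-\delta_n/2)=0$. So almost surely $\sum\ell_n=\infty$, and hence $Q_n\cdots Q_1\to0$. For each remaining outcome, the products are bounded by $\exp(R\sum\ell_n)<\infty$. Lemma~\ref{l.bound} and dominated convergence apply as before.

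{\tt Case 2:} $\sum\delta_n<\infty$. With $K=\max\{CR,\,C+1\}$ we have $\|e^{\ell A}-I\|\le K\min\{\ell,1\}$ for $A\in\cA$ and $\ell\ge0$. Therefore $\|e^{h_nA_n}-c_nI\|\le K\delta_n$, where $c_n=\E\,\varepsilon_n$. In particular, $c_n$ is within $K\delta_n$ of every eigenvalue of $e^{h_nA_n}$. By compactness, these eigenvalues have modulus at most $e^{-\alpha h_n}$, with $\alpha>0$ independent of~$n$. Thus
$$
\|e^{h_nA_n}\|\ \le\ e^{-\alpha h_n}+2K\delta_n\ \le\ \exp\bigl(2K\delta_n-\tfrac12\min\{\alpha h_n,1\}\bigr).
$$
Since $\sum h_n=\infty$, the product of these bounds tends to zero.
\end{proof}

\head{4. Finding the cut tail points}

For completeness we also prove the second main result of~\cite{KP}, which is not used above. Let $\cP_A$ be the space of quasipolynomials spanned by the entries of $e^{tA}$, and let $\|p\|_{[0,T]}=\max_{[0,T]}|p|$.

\begin{theorem}\label{th.crit}
Let $A$ be Hurwitz and $T>0$. The value
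\begin{equation}\label{eq.extr}
\min\bigl\{\|p\|_{[0,T]}\ \big|\ p\in\cP_A,\ p(T)=1\bigr\}
\end{equation}
equals one if and only if $T\le T_{cut}(A)$.
\end{theorem}

In Theorem~4 of the arXiv version of~\cite{KP} the inequality is reversed. The form above is the one that the proof there addresses.
\medskip

\begin{proof}
Let $\bx(\cdot)$ be a generic trajectory of $A$. By the isomorphism of Section~2, the elements of $\cP_A$ are exactly the linear functionals on $L$ evaluated along $\bx(\cdot)$. The separation theorem therefore gives, for $S>0$,
\begin{equation}\label{eq.sep}
\bx(t)\in{\rm int}\,G(0,S)\quad\Longleftrightarrow\quad |p(t)|<\|p\|_{[0,S]}\ \text{ for all } p\in\cP_A\setminus\{0\}.
\end{equation}
The minimum~(\ref{eq.extr}) is attained, since $\|\cdot\|_{[0,T]}$ is a norm on $\cP_A$, and it is at least one. By~(\ref{eq.sep}), it exceeds one exactly when $\bx(T)\in{\rm int}\,G(0,T)$.

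If $T>T_{cut}$, there is a cut tail point $S<T$, and $\bx(T)\in{\rm int}\,G(0,S)\subset{\rm int}\,G(0,T)$.

Conversely, let $\bx(T)\in{\rm int}\,G(0,T)$. By continuity, $\bx(S)\in{\rm int}\,G(0,S)$ for some $S\in(0,T)$. Take a nonzero $p\in\cP_A$. Its shifts $p(\cdot+h)$ are also nonzero elements of $\cP_A$, so~(\ref{eq.sep}) gives $|p(S+h)|<\max_{[h,\,S+h]}|p|$ for all $h\ge0$. The maximum of $|p|$ on $\re_+$ exists because $p(t)\to0$, and we see that it is attained only on $[0,S)$. Hence $|p(t)|<\|p\|_{[0,S]}$ for all $t\ge S$. By~(\ref{eq.sep}), $S$ is a cut tail point, so $T>T_{cut}$.
\end{proof}

\head{5. An example}

We write out the random choice for $A={\rm diag}(-1,-2)$. The planar formula of~\cite[Section~4]{KP} reads $2(1+e^{T})=1+e^{2T}$ for $T=T_{cut}$, so $a=e^{-T_{cut}}=\sqrt2-1$. For $t>T_{cut}$ and $z=e^{-t}$, a direct computation gives
$$
e^{tA}=c_1e^{T_{cut}A}-c_0I,\qquad c_1=\frac{z(1-z)}{a(1-a)},\qquad c_0=\frac{z(a-z)}{1-a}.
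$$
Both coefficients are positive, and $c_0+c_1=1-(1-z/a)^2$. An interval of length $m(A)+t$ is thus replaced by one of length $m(A)+T_{cut}$ with probability $c_1$, and by one of length $m(A)$, with the minus sign, with probability $c_0$. With the remaining probability we take the length $m(A)$ and choose the sign by a fair coin.

\begin{thebibliography}{9}

\bibitem{B} N.E. Barabanov, {\em Lyapunov indicator for discrete inclusions, I--III}, Autom. Remote Control 49 (1988).

\bibitem{BW} M.A. Berger and Y. Wang, {\em Bounded semigroups of matrices}, Linear Algebra Appl. 166 (1992), 21--27.

\bibitem{KP} R. Kamalov and V.Yu. Protasov, {\em The length of switching intervals of a stable linear system}, arXiv:2209.12219. Published as {\em On the length of switching intervals of a stable dynamical system}, Proc. Steklov Inst. Math. 321 (2023), 149--157. Our numbering refers to the arXiv version.

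\bibitem{K} V. Kozyakin, {\em On the boundedness of infinite matrix products with alternating factors from two sets of matrices}, arXiv:2010.03890.

\bibitem{L} D. Liberzon, {\em Switching in systems and control}, Birkh\"auser, Boston, 2003.

\bibitem{MBC} P. Mason, U. Boscain and Y. Chitour, {\em Common polynomial Lyapunov functions for linear switched systems}, arXiv:math/0403209.

\bibitem{PK} V.Yu. Protasov and R. Kamalov, {\em Stability of linear systems with bounded switching intervals}, arXiv:2205.15446.

\bibitem{PK2} V.Yu. Protasov and R. Kamalov, {\em How do the lengths of switching intervals influence the stability of a dynamical system?}, Automatica (2025).

\end{thebibliography}

\end{document}
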